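\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\tr}{tr}

\title{A Short Proof of Posterior Consistency\\ for Bayesian Tensor Envelope Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\hrule

\begin{abstract}
Tensor response regression relates a brain image to a vector of covariates. Naji, Fuentes, Ma and Moradi Rekabdarkolaee recently introduced a Bayesian envelope model of this kind and stated a posterior consistency theorem for it. We prove the theorem from Pythagoras' identity, the triangle inequality and the second moment of a chi-squared variable. The proof constructs no tests, allows singular designs and gives an exponential rate. It covers every fixed prior that meets their positivity condition when the covariates have bounded mean square, the assumption under which they apply the theorem. We show that this assumption is necessary for a statement about all such priors, although their own normal prior does not need it.
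\end{abstract}

\vspace{0.1in}

\hrule

\section{Introduction}
\label{intro}

Studies of alcohol use and the brain record a three-dimensional image and a few covariates for each subject. Tensor response regression models all voxels of the image at once. Envelope methods reduce the number of coefficients by setting aside the directions of the response that carry no information about the covariates \citep{cook,lizhang,khare}. \citet{naji} developed a Bayesian tensor envelope model for such data. Their Theorem~1 asserts that the posterior concentrates, almost surely, on Kullback--Leibler (KL) neighborhoods of the true coefficient. This paper gives a short proof of that result.

Earlier consistency proofs for regression are mainly of two kinds. The first follows \citet{schwartz} and constructs exponentially consistent tests. \citet{armagan} did this for the linear model, \citet{bai} obtained a multivariate version of their theorem, and \citet{guhaniyogi} treated tensor predictors with the argument that \citet{naji} adapt. The shortest complete proof of this kind that we know is that of \citet{armagan}. It bounds both errors of a least squares test by a chi-squared tail inequality, changes measure in the numerator of Bayes' formula, estimates the denominator separately, and applies the Borel--Cantelli lemma three times. It also assumes a well-conditioned design and a lower bound on the prior mass of shrinking balls, neither of which is available here.

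The second kind compares the likelihood far from the truth with the likelihood near it. This idea goes back to \citet{wald}. For posteriors, see \citet{berk}, whose results \citet{halpern} extended to the normal linear model. \citet[Theorems 2 and 3]{miller} gives general criteria of this type. These require the normalized log-likelihood to converge, which it need not do under the present hypotheses. \citet{castillo} and \citet{gao} also estimate Bayes' formula directly, for particular priors in high-dimensional Gaussian regression.

Our proof is of the second kind. Neither the comparison nor the least squares geometry that we use is new; our observation is that together they settle the theorem in a single inequality. The likelihood is a decreasing function of the distance to the least squares fit, and the average KL divergence is the squared distance to the truth in the same norm. The two distances differ by at most the error of the fit, uniformly over the parameter space. One random variable therefore controls both the numerator and the denominator of Bayes' formula. No test, tail inequality, change of measure, compactness argument or limiting design is needed.

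Section~\ref{brief} recalls the model, Section~\ref{method} states the results, and Section~\ref{conc} concludes. The whole proof of the theorem is in Section~\ref{proofcons} of the Appendix. The rest of the Appendix examines the hypotheses and is not used in that proof.

\section{Brief Review}
\label{brief}

We recall only what the proof needs. For tensor notation, see \citet{kolda}. Throughout, $\|A\|^2=\tr(A^TA)$ is the squared Frobenius norm, and square roots of positive definite matrices are symmetric.

\subsection{Linear Model with Tensor Response}

Subject $i$ has a response tensor of size $r_1\times\cdots\times r_m$ and a non-random row vector $x_i$ of $p$ covariates. Write the response as a row vector $y_i$ of length $r=\prod_k r_k$. The rows are independent, with
\begin{equation}
\label{model}
y_i\sim N_r(x_i\beta,\Sigma),\qquad \Sigma=\Sigma_m\otimes\cdots\otimes\Sigma_1,
\end{equation}
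where $\beta$ is $p\times r$ and each $\Sigma_k$ is positive definite. Stacking $n$ subjects gives an $n\times r$ matrix $Y$ and an $n\times p$ matrix $X$. The dimensions $p$ and $r_k$ stay fixed as $n$ grows.

\subsection{Tensor Envelope}

The envelope model \citep{lizhang} has, for each mode $k$, an orthogonal matrix $[\Gamma_{1k},\Gamma_{0k}]$ whose first block has a known number $u_k$ of columns, and positive definite matrices $\Omega_{1k}$ and $\Omega_{0k}$, such that
\[
\Sigma_k=\Gamma_{1k}\Omega_{1k}\Gamma_{1k}^T+\Gamma_{0k}\Omega_{0k}\Gamma_{0k}^T .
\]
Put $u=\prod_k u_k$, $\Gamma_1=\Gamma_{1m}\otimes\cdots\otimes\Gamma_{11}$ and $\Omega_1=\Omega_{1m}\otimes\cdots\otimes\Omega_{11}$. The coefficient is determined by a core tensor, which we unfold into a $p\times u$ matrix $\eta$. We have
\begin{equation}
\label{env}
\beta=\eta\Gamma_1^T,\qquad \Gamma_1^T\Gamma_1=I_u,\qquad \Sigma\Gamma_1=\Gamma_1\Omega_1 .
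\end{equation}

\section{Methodology}
\label{method}

We standardize the model, describe the priors, and state the results. As in the theorem of \citet{naji}, the posterior is that of $\eta$, given the true envelope bases and covariances. Proposition~\ref{joint} lets these be unknown as well.

\subsection{Reparametrization}

Let $\eta^*$ be the true core and $\beta^*=\eta^*\Gamma_1^T$. Almost sure statements refer to the true distribution. Define
\[
Z=(Y-X\beta^*)\Sigma^{-1/2},\qquad
\theta=(\beta-\beta^*)\Sigma^{-1/2}=(\eta-\eta^*)\Omega_1^{-1/2}\Gamma_1^T,
\]
where the last equality follows from (\ref{env}). The entries of $Z$ are independent standard normal variables, and the likelihood is proportional to $\exp(-\|Z-X\theta\|^2/2)$. The KL divergence from the true law of $y_i$ to its law under $\eta$ is $\|x_i\theta\|^2/2$. The average divergence is therefore
\[
K_n(\eta)=\frac{\|X\theta\|^2}{2n}.
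\]
The theorem involves two more quantities,
\[
T(\eta)=\tr\left[(\eta-\eta^*)\Omega_1^{-1}(\eta-\eta^*)^T\right]=\|\theta\|^2,
\qquad
M_n=\frac{\tr(X^TX)}{n}=\frac{\|X\|^2}{n}.
\]

\subsection{Prior Distributions}

The prior $\pi_n$ may be any probability measure on $\mathbb R^{p\times u}$, and $\Pi_n$ is the resulting posterior. We call the prior \emph{fixed} if it does not depend on $n$. The condition of \citet{naji} is that, for every $\epsilon>0$,
\begin{equation}
\label{cond}
a_n(\epsilon):=\pi_n\left(T<\frac{2\epsilon}{M_n}\right)>0\quad\text{for all large } n.
\end{equation}
We read the event as $\{M_nT<2\epsilon\}$, so that $M_n=0$ is allowed.

Their own choice is a fixed tensor normal prior, under which $\eta$ has mean $\eta_0$ and independent rows with covariance $\Omega_1$. Its density is positive everywhere, so it satisfies (\ref{cond}).

\subsection{Posterior Consistency}

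The model is \emph{posterior consistent} if $\Pi_n(K_n<\epsilon)\to1$ almost surely for every $\epsilon>0$.

\begin{theorem}
\label{main}
Suppose that (\ref{cond}) holds for every $\epsilon>0$, and that either
\begin{enumerate}
\item[(a)] the prior is fixed and $M_n$ is bounded, or, more generally,
\item[(b)] $n^{-1}\log a_n(\epsilon)\to0$ for every $\epsilon>0$.
\end{enumerate}
Then the model is posterior consistent. In fact, almost surely,
\[
\limsup_{n\to\infty}\frac1n\log\Pi_n(K_n\ge\epsilon)\le-\epsilon\quad\text{for every }\epsilon>0.
\]
\end{theorem}

Case (a) is Theorem~1 of \citet{naji}, with two hypotheses made explicit. Their displayed statement writes both $\pi$ and $\pi_n$ for the prior, and they introduce the bound on $M_n$ just after it, when they apply it. If either hypothesis is simply omitted, the statement is false.

\begin{proposition}
\label{sharp}
(i) For every sequence of designs with $M_n$ unbounded, some fixed prior satisfies (\ref{cond}) for all $\epsilon>0$ and is not posterior consistent. (ii) For every sequence of nonzero designs, some sequence of priors $\pi_n$ satisfies (\ref{cond}) for all $\epsilon>0$ and is not posterior consistent.
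\end{proposition}

Thus (\ref{cond}) implies consistency for all fixed priors if and only if $M_n$ is bounded, and case (a) covers every design for which that implication is true. Case (b) admits varying priors and unbounded designs too. For the tensor normal prior, a standard conjugate calculation removes all restrictions on the design; compare \citet{sparks} for $g$-priors.

\begin{proposition}
\label{normal}
Under the tensor normal prior, the model is posterior consistent for every sequence of designs.
\end{proposition}

The comparison of likelihoods also applies when all parameters are unknown. For a treatment of unknown variance by tests, see \citet{jeong}.

\begin{proposition}
\label{joint}
Let $M_n$ be bounded, and let a fixed prior on $(\beta,\Sigma)$ give positive mass to every neighborhood of the true pair. Then the conclusion of Theorem~\ref{main} holds for the joint posterior, with $K_n(\beta,\Sigma)$ the average KL divergence from the true model to model (\ref{model}).
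\end{proposition}

This includes the full hierarchical prior of \citet{naji}, because its normal, Bingham and inverse-gamma components have positive densities and $(\beta,\Sigma)$ depends continuously on the corresponding parameters. The three propositions are proved in Section~\ref{other} of the Appendix.

The proof of Theorem~\ref{main} also closes a gap in the original argument. The test in Step~3 of the appendix of \citet{naji} rejects when a statistic with null distribution $\chi^2_{nu}/n$ exceeds $\epsilon/4$. That statistic tends to $u$. For $\epsilon<4u$ the type~I error therefore tends to one, and is not bounded by $e^{-n\epsilon/16}$ as claimed there. We project the residuals onto the column space of $X$, as the test of \citet{armagan} implicitly does, and this keeps the degrees of freedom bounded.

\section{Conclusion}
\label{conc}

Posterior consistency in the tensor envelope model follows from consistency of the least squares fit and the triangle inequality. The envelope structure serves only to identify $T$ with $\|\theta\|^2$, and the prior enters only through the mass of a ball around the truth. Like the original theorem, these results concern KL neighborhoods in fixed dimension. They do not address the choice of the $u_k$ or the recovery of the envelope bases.

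\begin{thebibliography}{99}

\bibitem[Armagan et~al.(2013)]{armagan}
A.~Armagan, D.~B. Dunson, J.~Lee, W.~U. Bajwa and N.~Strawn.
Posterior consistency in linear models under shrinkage priors.
\emph{Biometrika}, 100:1011--1018, 2013.

\bibitem[Bai and Ghosh(2018)]{bai}
R.~Bai and M.~Ghosh.
High-dimensional multivariate posterior consistency under global-local shrinkage priors.
\emph{Journal of Multivariate Analysis}, 167:157--170, 2018.

\bibitem[Berk(1970)]{berk}
R.~H. Berk.
Consistency a posteriori.
\emph{Annals of Mathematical Statistics}, 41:894--906, 1970.

\bibitem[Castillo et~al.(2015)]{castillo}
I.~Castillo, J.~Schmidt-Hieber and A.~W. van~der Vaart.
Bayesian linear regression with sparse priors.
\emph{Annals of Statistics}, 43:1986--2018, 2015.

\bibitem[Cook et~al.(2010)]{cook}
R.~D. Cook, B.~Li and F.~Chiaromonte.
Envelope models for parsimonious and efficient multivariate linear regression.
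\emph{Statistica Sinica}, 20:927--960, 2010.

\bibitem[Gao et~al.(2020)]{gao}
C.~Gao, A.~W. van~der Vaart and H.~H. Zhou.
A general framework for Bayes structured linear models.
\emph{Annals of Statistics}, 48:2848--2878, 2020.

\bibitem[Guhaniyogi et~al.(2017)]{guhaniyogi}
R.~Guhaniyogi, S.~Qamar and D.~B. Dunson.
Bayesian tensor regression.
\emph{Journal of Machine Learning Research}, 18(79):1--31, 2017.

\bibitem[Halpern(1974)]{halpern}
E.~F. Halpern.
Posterior consistency for coefficient estimation and model selection in the general linear hypothesis.
\emph{Annals of Statistics}, 2(4), 1974.

\bibitem[Jeong(2025)]{jeong}
S.~Jeong.
$L_2$-norm posterior contraction in Gaussian models with unknown variance.
arXiv:2506.00401, 2025.

\bibitem[Khare et~al.(2017)]{khare}
K.~Khare, S.~Pal and Z.~Su.
A Bayesian approach for envelope models.
\emph{Annals of Statistics}, 45:196--222, 2017.

\bibitem[Kolda and Bader(2009)]{kolda}
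T.~G. Kolda and B.~W. Bader.
Tensor decompositions and applications.
\emph{SIAM Review}, 51:455--500, 2009.

\bibitem[Li and Zhang(2017)]{lizhang}
L.~Li and X.~Zhang.
Parsimonious tensor response regression.
\emph{Journal of the American Statistical Association}, 112:1131--1146, 2017.

\bibitem[Miller(2021)]{miller}
J.~W. Miller.
Asymptotic normality, concentration, and coverage of generalized posteriors.
\emph{Journal of Machine Learning Research}, 22(168):1--53, 2021.

\bibitem[Naji et~al.(2026)]{naji}
Z.~Naji, M.~Fuentes, L.~Ma and H.~Moradi Rekabdarkolaee.
Bayesian tensor regression for neuroimaging data.
arXiv:2609.27880, 2026.

\bibitem[Schwartz(1965)]{schwartz}
L.~Schwartz.
On Bayes procedures.
\emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete}, 4:10--26, 1965.

\bibitem[Sparks et~al.(2015)]{sparks}
D.~K. Sparks, K.~Khare and M.~Ghosh.
Necessary and sufficient conditions for high-dimensional posterior consistency under $g$-priors.
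arXiv:1509.01060, 2015.

\bibitem[Wald(1949)]{wald}
A.~Wald.
Note on the consistency of the maximum likelihood estimate.
\emph{Annals of Mathematical Statistics}, 20:595--601, 1949.

\end{thebibliography}

\newpage
\section{Appendix}

Let $P$ be the orthogonal projection onto the column space of $X$, and put
\[
w_n=\frac{\|PZ\|}{\sqrt{2n}},\qquad d_n(\eta)=\frac{\|X\theta-PZ\|}{\sqrt{2n}}.
\]
These are the distances from the least squares fit to the true mean and to the mean under $\eta$.

\subsection{Consistency of the Posterior Distribution}
\label{proofcons}

We prove Theorem~\ref{main}.

\medskip
\noindent\textbf{Step 1: The fit approaches the truth.}
The variable $\|PZ\|^2$ is chi-squared with at most $pr$ degrees of freedom. Hence
\[
E\sum_n w_n^4\le\sum_n\frac{pr(pr+2)}{4n^2}<\infty,
\]
and $w_n\to0$ almost surely. Fix an outcome for which this holds.

\medskip
\noindent\textbf{Step 2: Case (b).}
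By Pythagoras' identity, $\|Z-X\theta\|^2=\|Z-PZ\|^2+2nd_n^2$, so the likelihood of $\eta$ is proportional to $e^{-nd_n^2}$. By the triangle inequality,
\[
\bigl|d_n-\sqrt{K_n}\bigr|\le w_n\quad\text{for all }\eta .
\]
Also $\|X\theta\|\le\|X\|\,\|\theta\|$ gives $K_n\le M_nT/2$, so $\pi_n(K_n<\delta)\ge a_n(\delta)$. For any $\epsilon,\delta>0$ and all large $n$, Bayes' formula now yields
\begin{equation}
\label{key}
\Pi_n(K_n\ge\epsilon)
\le\frac{\int_{K_n\ge\epsilon}e^{-nd_n^2}\,d\pi_n}{\int_{K_n<\delta}e^{-nd_n^2}\,d\pi_n}
\le\frac{e^{-n(\sqrt\epsilon-w_n)^2}}{a_n(\delta)\,e^{-n(\sqrt\delta+w_n)^2}}
=\frac{e^{-n(\epsilon-\delta)+o(n)}}{a_n(\delta)}.
\end{equation}
Under (b), $a_n(\delta)=e^{-o(n)}$. Since $\delta$ is arbitrary, the conclusion follows.

\medskip
\noindent\textbf{Step 3: Case (a) implies case (b).}
Given $\delta>0$, use (\ref{cond}) to choose $N$ with $a_n(\delta/2)>0$ for all $n\ge N$. Choose $j\ge N$ with $M_j\ge\frac12\sup_{n\ge N}M_n$. For $n\ge N$, the inequality $M_jT<\delta$ implies $M_nT<2\delta$. The prior is fixed, so $1\ge a_n(\delta)\ge a_j(\delta/2)>0$, which gives (b). \qed

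\medskip
\noindent The proof is unaffected if an intercept is first removed by centering, as in \citet{naji}. It uses no relation between the designs for different $n$, and centering $Z$ does not change $PZ$ when the columns of $X$ are centered.

\subsection{Behavior of the Posterior for Different Priors}
\label{other}

\subsubsection{Priors for Which Consistency Fails}

We prove Proposition~\ref{sharp}. Suppose that $\pi_n$ has an atom of mass $c>0$ at a point where $K_n=1$, and that $\pi_n(K_n<1)=c/(e^{2n}-1)$. Since $d_n\le1+w_n$ at the atom and $e^{-nd_n^2}\le1$ everywhere,
\begin{equation}
\label{fail}
\Pi_n(K_n<1)\le\frac{e^{n(1+w_n)^2}}{e^{2n}-1}.
\end{equation}
The right side tends to zero almost surely, by Step~1.

For (ii), put mass $e^{-2n}$ at $\eta^*$ and the remaining mass at any point with $K_n=1$. Such a point exists because $X\ne0$. Then (\ref{cond}) and (\ref{fail}) both hold.

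For (i), there is an index $j$ for which $s_n=\|X_{\cdot j}\|^2/(2n)$ is unbounded, where $X_{\cdot j}$ is the $j$th column of $X$. Let $D$ be the $p\times u$ matrix with a one in position $(j,1)$ and zeros elsewhere. At the point $\eta(t)=\eta^*+tD\Omega_1^{1/2}$ we have $T=t^2$ and $K_n=s_nt^2$. Choose $n_1<n_2<\cdots$ so that $s_{n_k}$ is positive and increases strictly to infinity. Define
\[
t_k=s_{n_k}^{-1/2},\qquad q_1=1,\qquad q_{k+1}=e^{-2n_k}q_k,
\]
and give $\eta(t_k)$ the mass $q_k-q_{k+1}$. This fixed prior satisfies (\ref{cond}) because $t_k\to0$. For $n=n_k$, the atom $\eta(t_k)$ has $K_n=1$, and the set $\{K_n<1\}$ has mass $q_{k+1}=(q_k-q_{k+1})/(e^{2n}-1)$. So (\ref{fail}) holds along the sequence $n_k$. \qed

\medskip
\noindent\emph{Remark.} We required (\ref{cond}) for all $\epsilon$, as does Step~2 of the appendix of \citet{naji}. If in case (a) it is assumed at a single radius $\epsilon_0$, then (\ref{key}) still gives $\Pi_n(K_n<\epsilon)\to1$ for every $\epsilon>\epsilon_0$. To see this, take $\epsilon_0<\delta<\epsilon$, and in Step~3 replace $\delta/2$ by $\epsilon_0$ and the factor $\frac12$ by $\epsilon_0/\delta$.

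The conclusion can fail at $\epsilon=\epsilon_0$. Take $p=r=u=1$, $\Gamma_1=\Sigma=1$, $\eta^*=0$, $x_1=0$, $x_i=1$ for $i\ge2$, and the uniform prior on $[1,2]$. Then (\ref{cond}) holds at $\epsilon_0=\frac12$, and $\{K_n<\frac12\}$ meets $[1,2]$ in $[1,1+h_n)$ with $h_n\sim1/(2n)$. Almost surely, the derivative of the log-likelihood is eventually at most $3n$ in absolute value on $[1,2]$. The posterior mass of $[1+h_n,1+2h_n)$ is then at least $e^{-3nh_n}$ times that of $[1,1+h_n)$. This factor tends to $e^{-3/2}$, so the latter mass does not tend to one.

\subsubsection{Posterior for the Tensor Normal Prior}

We prove Proposition~\ref{normal}. Put $\xi=(\eta-\eta^*)\Omega_1^{-1/2}$, so that $K_n=\|X\xi\|^2/(2n)$ and the likelihood is proportional to $\exp(-\|Z\Gamma_1-X\xi\|^2/2)$. Under the prior, $\xi$ has mean $\xi_0=(\eta_0-\eta^*)\Omega_1^{-1/2}$ and independent normal entries of variance one. Completing the square shows that, under the posterior, each column of $\xi$ has covariance $C=(I_p+X^TX)^{-1}$, and the mean of $\xi$ is
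\[
\bar\xi=C(X^TPZ\Gamma_1+\xi_0).
\]
Here we used $X^T=X^TP$. The nonzero singular values of $XCX^T$ and $XC$ are, respectively, $s^2/(1+s^2)\le1$ and $s/(1+s^2)\le1$, where $s$ runs over the at most $p$ nonzero singular values of $X$. Therefore
\[
\int K_n\,d\Pi_n=\frac{\|X\bar\xi\|^2+u\tr(XCX^T)}{2n}
\le\frac{(\|PZ\|+\|\xi_0\|)^2+pu}{2n}.
\]
This tends to zero almost surely by Step~1, and Markov's inequality finishes the proof. \qed

\subsubsection{Posterior for Unknown Bases and Covariances}

We prove Proposition~\ref{joint}. Define $Z$ and $\theta=(\beta-\beta^*)\Sigma_*^{-1/2}$ using the true covariance $\Sigma_*$, and put
\[
A=\Sigma_*^{1/2}\Sigma^{-1}\Sigma_*^{1/2},\qquad V=X\theta A^{1/2},\qquad R_n=Z^TZ/n-I_r .
\]
The log-likelihood ratio of $(\beta,\Sigma)$ to the truth, divided by $n$, and the average KL divergence are
\[
\ell_n=\frac{\log\det A}{2}-\frac{\|ZA^{1/2}-V\|^2-\|Z\|^2}{2n},
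\qquad
K_n=\frac{\tr A-r-\log\det A}{2}+\frac{\|V\|^2}{2n}.
\]
Adding them and using $PV=V$ gives
\[
\ell_n+K_n=\tfrac12\tr[(I_r-A)R_n]+\tfrac1n\tr(V^TPZA^{1/2}).
\]
Apply $\log t\le t-1$ and $\log t\le t/2$ to the eigenvalues of $A$. The first gives $\|V\|^2\le2nK_n$, and the second gives $\tr A\le4K_n+2r\le4r(1+K_n)$. Since $\|I_r-A\|\le r+\tr A$ and $\|A^{1/2}\|^2=\tr A$, the Cauchy--Schwarz inequality yields, for all $(\beta,\Sigma)$,
\[
|\ell_n+K_n|\le\rho_n(1+K_n),\qquad \rho_n=3r\|R_n\|+4\sqrt r\,w_n .
\]
By Step~1 and the strong law of large numbers, $\rho_n\to0$ almost surely. Once $\rho_n<1$, the comparison used in (\ref{key}) gives
\[
\Pi_n(K_n\ge\epsilon)\le\frac{\exp\{-n(\epsilon-\delta)+n\rho_n(2+\epsilon+\delta)\}}{\pi(K_n<\delta)},
\]
where $\pi$ is the prior. Finally, with $M=\sup_nM_n$,
\[
2K_n\le\tr A-r-\log\det A+M\|\theta A^{1/2}\|^2 .
\]
The right side does not depend on $n$, is continuous in $(\beta,\Sigma)$, and vanishes at the true pair. Hence $\inf_n\pi(K_n<\delta)>0$ for every $\delta>0$, and the conclusion follows because $\delta$ is arbitrary. \qed

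\end{document}
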